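# CONCENTRATION RATE AND LIMIT SHAPES OF THE POSTERIOR UNDER INCORRECT MODELS WITH NONDEGENERATE SCORES

Claude

*Autonomous unpublished manuscript*

Bunke and Milhaud showed that the posterior in a possibly incorrect parametric model concentrates, with all its moments, on the set of pseudotrue parameters. Assume in addition that the log-likelihood has a square integrable Lipschitz constant near this set, and that the pseudotrue parameters are identifiable and have nonsingular score covariance. We prove that the posterior then concentrates in probability at a single random point, at the rate $n^{-1/4}$ in all moments. The pseudotrue set may be any compact set, and the rate cannot be improved.

We also determine the shape of the posterior, in total variation and in all moments. Here we assume interior pseudotrue parameters, a positive continuous prior density, and Hölder continuous second derivatives of the log-likelihood with square integrable bounds. If the Kullback–Leibler divergence has four continuous derivatives, the standardized posterior is approximated by the law of $(N_1-Q(N_2),N_2)$, where $(N_1,N_2)$ is standard normal and $Q$ is a data-dependent quadratic map. No such law can be excluded. If the pseudotrue set is finite and the divergence grows at least like the power $\beta>2$ of the distance to it, then $4-4/\beta$ derivatives in the little Hölder sense give a normal limit. Both smoothness thresholds are exact.

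*Key words and phrases.* Incorrect parametric models, posterior concentration, nonunique pseudotrue parameters, singular Hessian, Bernstein–von Mises theorem.

## 1. Introduction.

If the distribution $G$ of the observations lies outside a parametric model, the posterior is attracted by the set $\Theta_G$ of pseudotrue parameters, the minimizers of the Kullback–Leibler divergence. Berk (1966) proved this in the weak sense. Theorem 2.1 of Bunke and Milhaud (1998), cited below as B–M, states that all posterior moments of the distance to $\Theta_G$ tend to zero a.s. It gives no rate and does not say how the mass is spread along $\Theta_G$. The general results of B–M on Bayes estimators require $\Theta_G$ to be one point, and their normal limit also requires a nonsingular Hessian of the divergence.

The same two hypotheses underlie the Bernstein–von Mises theorems of Kleijn and van der Vaart (2012) and Miller (2021); see Bochkina (2022) for a review. Kleijn and van der Vaart (2006) obtain rates of approach to a set of minimizers under testing conditions. Singular learning theory treats analytic models under the condition that the excess divergence dominates the second moment of the log-likelihood ratio. Watanabe (2010) gave an example in which this condition fails. Nagayasu and Watanabe (2020) impose it locally at finitely many optimal distributions, and Jin (2026) uses it to select among minimizers. For a nondegenerate score the condition forces quadratic growth of the divergence, which excludes flat minima and continua of minimizers.

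We keep the score nondegenerate, drop both hypotheses on the divergence, and consider four problems.

1. Find the rate of concentration that holds for every $\Theta_G$.
2. Prove consistency of Bayes estimators without uniqueness.
3. Determine all limit shapes of the posterior in total variation.
4. Find how smooth the divergence must be for this description to hold.

Theorem 2.1 replaces concentration on a set by concentration at one random point, at the rate $n^{-1/4}$, for every prior admitted by B–M. Theorem 2.2 draws the consequence for Bayes estimators. Section 3 shows that the rate is attained and that all quadratic shears of the normal law appear as posterior shapes. Theorem 4.1, our main result, shows that no other shapes appear when $\Theta_G$ is interior and the model and prior are sufficiently smooth. Theorem 4.2 shows that its smoothness condition on the divergence is exact. The convergences hold in probability. This is unavoidable, since in the example of B–M, Section 3, the posterior a.s. returns infinitely often near proper mixtures of two point masses. We do obtain an a.s. bound on the number of exceptional sample sizes.

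Several of our tools have precedents. Caponnetto and Rakhlin (2006) showed that sets of empirical near-minimizers shrink over Donsker classes. Lemma A.2 is an i.i.d. counterpart of the Gaussian near-maximizer bounds in Ota (2026) and in the work of Block and coauthors cited there. Its use of exchangeability resembles that in Aminian et al. (2021). Bounding the cubic Taylor term of a nonnegative function by the quadratic and quartic ones is familiar from Fefferman and Phong (1978). Identifying a limit through its invariance under random tilts is in the spirit of Ruzmaikina and Aizenman (2005).

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $G$ and density $g$, and let $p_\theta$, $\theta\in\Theta\subset R^d$, be the model densities. Put

$$l(x,\theta)=\log\frac{p_\theta(x)}{g(x)},\qquad K(\theta)=-El(X,\theta),\qquad L_n(\theta)=\sum_{i=1}^n l(X_i,\theta),\qquad S_n=L_n+nK.$$

We write $K_0=\min K$, $\Theta_G=\{K=K_0\}$, and $d_G(\theta)$ for the Euclidean distance from $\theta$ to $\Theta_G$. For a possibly improper prior $\xi$, the posterior $\Pi_n$ is proportional to $e^{L_n}d\xi$, and $E_n$ denotes its expectation. Its mean and spread are

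$$\bar\theta_n=E_n\theta,\qquad \sigma_{n,p}=\big(E_n\|\theta-\bar\theta_n\|^p\big)^{1/p},\quad p\ge1.$$

## 2. Concentration.

We use the following assumptions.

**B1:** $\Theta$ is closed and convex with nonempty interior, $K$ is finite and continuous, and $\Theta_G$ is nonempty and compact. Balls centered in $\Theta$ have finite positive prior mass. The posterior a.s. exists for large $n$, and for all $\varepsilon,p>0$ there is $c>0$ with

$$e^{cn}E_n\big[(1+\|\theta\|^p)1\{d_G(\theta)>\varepsilon\}\big]\to0\quad\text{a.s.}\tag{2.1}$$

**B2:** On a neighborhood $V$ of $\Theta_G$ in $\Theta$, the function $l(x,\cdot)$ has a continuous gradient $l'(x,\cdot)$, and $|l(x,\theta)-l(x,t)|\le H(x)\|\theta-t\|$ with $EH(X)^2<\infty$.

**B3:** For distinct $\theta,t\in\Theta_G$ we have $G(p_\theta\ne p_t)>0$. For $\theta\in\Theta_G$ the covariance matrix $I(\theta)$ of $l'(X,\theta)$ is positive definite.

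REMARK 1. Assumptions A1–A5 of B–M imply B1, by their Theorem 2.1 and their relations (2.18)–(2.20). For compact $\Theta$, a finite prior with full support, and continuous $l(x,\cdot)$ with an integrable envelope, (2.1) follows from the uniform strong law.

REMARK 2. Suppose that the model is identifiable, that its score has a nonsingular covariance under each $p_\theta$, and that $G$ has the same null sets as the model. Then B3 holds, whatever the minima of $K$ look like. Some such condition is needed: for the model $N(\theta^3,1)$ with $G=N(0,1)$ and a uniform prior, the spread has order $n^{-1/6}$.

Throughout, $U=\{\theta\in\Theta:d_G(\theta)\le\varepsilon\}\subset V$, where $\varepsilon>0$ is fixed and sufficiently small.

THEOREM 2.1. *Under* B1–B3, *for all $p\ge1$ we have $d_G(\bar\theta_n)\to0$ a.s. and*

$$E_n\|\theta-\bar\theta_n\|^p=O_P(n^{-p/4}).\tag{2.2}$$

*Moreover, for $0\le a<1/4$ and $c>0$,*

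$$\#\{n\le N:\sigma_{n,p}>cn^{-a}\}=o\big(N^{1/2+2a}\log^2N\big)\quad a.s.\ \text{ as }N\to\infty,\tag{2.3}$$

*where the assertion on $d_G(\bar\theta_n)$ is to be read along the sample sizes with $\sigma_{n,1}\le n^{-1/8}$ only. These have density one a.s. Along the full sequence, $d_G(\bar\theta_n)\to0$ holds in probability and may fail a.s.*

PROOF. Let $\sigma^U_{n,p}$ be the spread of $\Pi_n(\cdot\mid U)$. Lemma A.3 gives

$$P(\sigma^U_{n,p}>\rho)\le\frac{C_p}{\rho^2\sqrt n},\qquad \rho>0.\tag{2.4}$$

The mean $t_n$ of $\Pi_n(\cdot\mid U)$ is bounded, and $\sigma_{n,p}\le2(E_n\|\theta-t_n\|^p)^{1/p}$. By (2.1), $\sigma_{n,p}$ therefore exceeds $2\sigma^U_{n,p}$ by at most an a.s. exponentially small term. This proves (2.2).

By (2.4), the series

$$\sum_{n\ge2}\frac{1\{\sigma^U_{n,p}>cn^{-a}/4\}}{n^{1/2+2a}\log^2n}$$

has finite expectation, and Kronecker's lemma yields (2.3). Finally $d_G(\bar\theta_n)\le E_nd_G+\sigma_{n,1}$, and $E_nd_G\to0$ a.s. by (2.1). This gives the convergence of $d_G(\bar\theta_n)$ in both senses stated. Its failure along the full sequence is the example of B–M, Section 3. □

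A pseudo-Bayes estimator $\hat\theta_n$ minimizes $E_nW(t,\theta)$ over $t\in\Theta$. As in assumption A6 of B–M, let the loss satisfy, with positive constants,

$$(c_1\|t-\theta\|^{b_1})\wedge c_2\le W(t,\theta)\le c_3\|t-\theta\|^{b_2}.\tag{2.5}$$

THEOREM 2.2. *Under* B1–B3 *and* (2.5), *$\hat\theta_n-\bar\theta_n=O_P(n^{-b_2/(4b_1)})$ and $d_G(\hat\theta_n)\to0$ in probability. For each $c>0$, the number of $n\le N$ with $d_G(\hat\theta_n)>c$ is a.s. $o(N^{1/2}\log^2N)$.*

PROOF. Put $\sigma=\sigma_{n,p}$ with $p=b_2\vee1$. At least half of the posterior mass lies within $2\sigma$ of $\bar\theta_n$. Hence

$$\tfrac12\Big[c_1\big(\|\hat\theta_n-\bar\theta_n\|-2\sigma\big)_+^{b_1}\wedge c_2\Big]\le E_nW(\hat\theta_n,\theta)\le E_nW(\bar\theta_n,\theta)\le c_3\sigma^{b_2}.$$

Since (2.5) forces $b_2\le b_1$, we get $\|\hat\theta_n-\bar\theta_n\|\le C\sigma^{b_2/b_1}$ for small $\sigma$. Now use $d_G(\bar\theta_n)\le E_nd_G+\sigma$, together with (2.2) and (2.3) for $a=0$. □

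## 3. Normal versus sheared posteriors.

Let $\varphi$ be the standard normal density on $R^d$. A *shear* is a map

$$\Psi(x,y)=(x+Q(y),\,y),\qquad x\in R^{d_1},\ y\in R^{d_2},\ d_1+d_2=d,$$

where the components of $Q$ are quadratic forms. Either block may be empty. Then $\varphi\circ\Psi$ is the density of $(N_1-Q(N_2),N_2)$, and it is normal only if $Q=0$.

Our examples come from one family. Let $\Theta$ be a closed ball about $0$ of radius less than $a$, with the uniform prior. For a smooth function $k\ge0$ having zeros in $\Theta$, take

$$P_\theta=N\big((\theta,h(\theta)),I_{d+1}\big),\qquad h=(a^2+2k-\|\theta\|^2)^{1/2},\qquad G=N(0,I_{d+1}).\tag{3.1}$$

Then $K=a^2/2+k$, and B1–B3 hold as soon as $k$ is continuously differentiable. Every closed set is the zero set of a nonnegative $C^\infty$ function, so every nonempty compact set arises as $\Theta_G$. Up to a constant,

$$L_n(\theta)=-nk(\theta)+\sqrt n\,\big(z^T\theta+z_0h(\theta)\big),\tag{3.2}$$

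where $(z,z_0)=n^{-1/2}\sum_{i\le n}X_i$ is standard normal.

THEOREM 3.1. *For every shear $\Psi$ with $d_2\ge1$ there is a model* (3.1), *with $k\in C^\infty$ and $\Theta_G$ in the interior of $\Theta$, having the following properties.*

(i) *$n^{1/4}\sigma_{n,1}$ does not tend to zero in probability.*

(ii) *Let $\delta>0$. With probability bounded away from zero for large $n$, some invertible affine image of $\Pi_n$ has a density within $L^1$ distance $\delta$ of $\varphi\circ\Psi$.*

(iii) *If $Q\ne0$, the total variation distance from $\Pi_n$ to the family of all normal laws does not tend to zero in probability.*

The proof is in Appendix A.2. The reason for (iii) is geometric. The posterior has width $n^{-1/4}$ along $\Theta_G$ and width $n^{-1/2}$ across it. Over a length $n^{-1/4}$, a curved set leaves its tangent by a distance of order $n^{-1/2}$.

## 4. The asymptotic shape of the posterior.

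### 4.1. Assumptions.

Fix $s\in[2,4]$.

**B4:** $\Theta_G$ lies in the interior of $\Theta$. On $V$ the prior has a positive continuous Lebesgue density $f$, and $l(x,\cdot)$ has a Hessian $l''(x,\cdot)$ satisfying, for some $\alpha\in(0,1]$,

$$\|l''(x,\theta)\|\le H(x),\qquad \|l''(x,\theta)-l''(x,t)\|\le H(x)\|\theta-t\|^\alpha.$$

**B5(s):** (a) With $q=\lfloor s\rfloor$, the function $K$ has $q$ continuous derivatives near $\Theta_G$. There, $\|\nabla^qK(\theta)-\nabla^qK(t)\|=o(\|\theta-t\|^{s-q})$ uniformly as $\|\theta-t\|\to0$.

(b) If $s<4$, then $\Theta_G$ is finite and $K-K_0\ge c\,d_G^\beta$ near $\Theta_G$, where $c>0$ and $s=4-4/\beta$.

Thus B5(2) is the classical case of nonsingular Hessians. B5(4) only says that $K$ is $C^4$ near $\Theta_G$.

### 4.2. The limit theorem.

Let $\tilde\theta_n$ be a measurable maximizer of $L_n$ on $U$. Any consistent maximum likelihood estimator has this property with probability tending to one. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the observed information $J_n=-\nabla^2L_n(\tilde\theta_n)$, with measurably chosen orthonormal eigenvectors $e_1,\dots,e_d$. When $\lambda_d>0$, let $\Pi_n^w$ be the posterior law of the standardized parameter

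$$w_i=\lambda_i^{1/2}e_i^T(\theta-\tilde\theta_n),\qquad i=1,\dots,d.$$

For $s<4$ let $\Psi_n$ be the identity. For $s=4$ put

$$\Psi_n(w)_i=w_i+\frac12\sum_{j,j'>i}c_{ijj'}w_jw_{j'},\qquad c_{ijj'}=\frac{n\nabla^3K(\tilde\theta_n)[e_i,e_j,e_{j'}]}{(\lambda_i\lambda_j\lambda_{j'})^{1/2}}.\tag{4.1}$$

This triangular map is a bijection with Jacobian one. Hence $\varphi\circ\Psi_n$ is the density of a probability measure $\mu_n$.

THEOREM 4.1. *Under* B1–B4 *and* B5($s$) *the following hold.*

(i) *$P(\lambda_d>0)\to1$ and $\lambda_d^{-1}=O_P(n^{-2/s})$.*

(ii) *The coefficients of $\Psi_n$ are bounded in probability. Every subsequential limit in distribution of $\Psi_n$ is a.s. a shear.*

(iii) *For every $p\ge0$,*

$$\int(1+\|w\|^p)\,|\Pi_n^w-\mu_n|(dw)\to0\quad\text{in probability}.\tag{4.2}$$

*In particular, $E_n\|\theta-\tilde\theta_n\|^p=O_P(n^{-p/s})$.*

(iv) *In* (4.2), *$\mu_n$ may be replaced by $N(0,I_d)$ if $s<4$, if $d=1$, or if $\Theta_G$ has one-dimensional Hausdorff measure zero.*

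PROOF. We describe the steps here and carry them out in Appendix A.3. Lemma A.5 shows that the likelihood falls off at distance $n^{-1/s}$ from $\tilde\theta_n$. After a linear rescaling, Lemma A.6 bounds its tails and approximates $L_n(\tilde\theta_n)-L_n$ by a polynomial, which is quadratic if $s<4$.

If $s=4$, every limit polynomial has the form $\frac12\|x+Q(y)\|^2+\psi(y)$ (Lemma A.7). Here $x$ corresponds to the eigenvalues of $J_n$ of larger order than $\sqrt n$. Suppose that $\psi$ were not quadratic. Resampling $t^2\sqrt n$ observations, with $t$ large, would then raise the number of large eigenvalues. This is impossible, because resampling preserves the law of $J_n$ (Lemma A.8). □

REMARK 3. Let $s=4$. If $l(x,\cdot)$ is $C^3$ and $\sup_U\|\nabla^3S_n\|=o_P(n^{3/4})$, then by (i) we may replace $nK$ by $-L_n$ in (4.1). The approximation then depends on the data alone.

REMARK 4. By (iii) and the proof of Theorem 2.2, pseudo-Bayes estimators satisfy $\hat\theta_n-\tilde\theta_n=O_P(n^{-b_2/(sb_1)})$. For $s=4$, (ii) and (iii) give the finer expansion $E_nw_i=-\frac12\sum_{j>i}c_{ijj}+o_P(1)$ of the posterior mean.

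EXAMPLE 1. Let $P_\theta=N((\theta,\|\theta\|^2),I_3)$ and $G=N((0,0,3/2),I_3)$, with the uniform prior on the disc $\|\theta\|\le2$. Then $K-K_0=\frac12(\|\theta\|^2-1)^2$, so $\Theta_G$ is the unit circle. Let $z$ consist of the first two coordinates of $n^{-1/2}\sum X_i$. The estimate $\tilde\theta_n$ points in the direction $e_1=z/\|z\|$, and in probability $\lambda_1\sim4n$ and $\lambda_2\sim\sqrt n\|z\|$. Formula (4.1) gives

$$\Psi_n(w)=\big(w_1+(\|z\|^{-1}+o_P(1))\,w_2^2,\ w_2\big).$$

The shear thus remains random and of order one.

### 4.3. Exactness of the smoothness condition.

Let $\mathcal E_m$ be the set of probability densities on $R^d$ whose logarithm is a polynomial of degree at most $m$. It is invariant under invertible affine changes of variable. Theorem 4.1 implies that the total variation distance from the posterior to $\mathcal E_4$ tends to zero in probability.

We call a function *Hölder of order $s$* if its derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$. For noninteger $s$, this replaces $o$ by $O$ in B5($s$)(a). For $s=4$ it means Lipschitz third derivatives.

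THEOREM 4.2. *For each $s\in(2,4]$ there is a model* (3.1) *satisfying* B1–B4 *and* B5($s$)(b), *with $K$ and $l(x,\cdot)$ Hölder of order $s$, in which the $L^1$ distance from the posterior density to $\mathcal E_4$ does not tend to zero in probability. One may take $d=1$ for $s<4$ and $d=2$ for $s=4$.*

The proof, in Appendix A.4, also shows that the rate $n^{-1/s}$ is attained for $2<s<4$ by $k(\theta)=|\theta|^\beta$.

## APPENDIX

Constants $C$ may change from line to line. We use the following result [van der Vaart and Wellner (1996), Theorems 2.5.6, 2.7.11 and 2.14.2]. Let functions $f_t$ be indexed by a subset of a fixed ball in $R^d$, with $|f_t|\le H$ and $|f_t-f_{t'}|\le H\|t-t'\|^\alpha$. Then the class is Donsker, and

$$E\sup_t\Big|\sum_{i\le n}\big(f_t(X_i)-Ef_t(X)\big)\Big|\le C\sqrt n,\tag{A.1}$$

where $C$ depends only on the ball, $\alpha$ and $EH^2$.

Let $T\subset U$ be compact and $\theta_0\in T$. Apply (A.1) to $(l(\cdot,\theta)-l(\cdot,\theta_0))/\operatorname{diam}T$, with the index rescaled by the same factor. Since $ES_n(\theta_0)=0$, we get

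$$E\max_TS_n\le C\sqrt n\,\operatorname{diam}T.\tag{A.2}$$

### A.1. Proof of Theorem 2.1.

For probability measures $\nu,\nu'$ on $U$ define the pseudometric

$$\varrho(\nu,\nu')=E\Big|\int\big(l(X,\theta)+K(\theta)\big)(\nu-\nu')(d\theta)\Big|.$$

We identify points with point masses.

LEMMA A.1. *If $\varepsilon$ is small, there are $0<\kappa\le\kappa'$ with $\kappa\|\theta-t\|\le\varrho(\theta,t)\le\kappa'\|\theta-t\|$ on $U$.*

PROOF. The upper bound follows from B2. If the lower bound failed for every $\varepsilon$, there would be $\theta_j\ne t_j$, converging to points $\theta,t\in\Theta_G$, with $\varrho(\theta_j,t_j)/\|\theta_j-t_j\|\to0$.

If $\theta\ne t$, then $\varrho(\theta,t)=0$ and $K(\theta)=K(t)$, so $p_\theta=p_t$ $G$-a.s. If $\theta=t$, we may assume that the unit vectors $(\theta_j-t_j)/\|\theta_j-t_j\|$ converge to some $e$. Dominated convergence then shows that $e^Tl'(X,\theta)$ is a.s. constant. Both cases contradict B3. □

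Let $T\subset U$ be compact, and let $\Phi$ be a real convex functional on the continuous functions on $T$, with $\Phi(f+h)\le\Phi(f)+\max h$. Call a probability measure $\nu$ on $T$ *$\tau$-supporting at $f$* if

$$\Phi(f+h)\ge\Phi(f)+\int h\,d\nu-\tau\qquad\text{for all continuous }h.$$

LEMMA A.2. *Let $\tau\ge1$ and $\delta>0$. The outer probability that there are $\tau$-supporting measures $\nu,\nu'$ at $S_n$ with $\varrho(\nu,\nu')\ge\delta$ is at most*

$$\frac{C\,\tau\operatorname{diam}T}{\delta^2\sqrt n},$$

*where $C$ does not depend on $\Phi,T,\tau,\delta$ or $n$.*

PROOF. Since $\varrho$ is bounded, we may assume that $\delta$ is bounded. Then $m=\lceil128\tau^2/\delta^2\rceil\le C\tau^2/\delta^2$. Let $S'_m$ be a copy of $S_m$ independent of the sample, and put

$$\mathcal G(f)=E\Phi(f+S'_m)-\Phi(f).$$

This functional is continuous, and it is nonnegative by Jensen's inequality.

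Suppose that $\nu,\nu'$ as in the statement exist at a fixed $f$. Then $\int S'_m\,d(\nu-\nu')$ is a sum of i.i.d. centered variables $Y_i$ with $E|Y_i|\ge\delta$. Symmetrization and Khintchine's inequality give

$$E\Big|\sum Y_i\Big|\ge\frac1{2\sqrt2}E\Big(\sum Y_i^2\Big)^{1/2}\ge\frac{\sqrt m\,\delta}{2\sqrt2}\ge4\tau.$$

Consequently

$$\mathcal G(f)\ge E\max\Big\{\int S'_m\,d\nu,\int S'_m\,d\nu'\Big\}-\tau=\tfrac12E\Big|\sum Y_i\Big|-\tau\ge\tau.$$

On the other hand, exchangeability gives $E(S_n\mid S_{n+m})=\frac n{n+m}S_{n+m}$. By conditional Jensen and (A.2),

$$E\mathcal G(S_n)\le E\Phi(S_{n+m})-E\Phi\Big(\frac n{n+m}S_{n+m}\Big)\le\frac m{n+m}E\max_TS_{n+m}\le\frac{Cm\operatorname{diam}T}{\sqrt n}.$$

Markov's inequality for the event $\{\mathcal G(S_n)\ge\tau\}$ finishes the proof. □

LEMMA A.3. *Inequality* (2.4) *holds.*

PROOF. Take $T=U$ and $\Phi(f)=\log\int_Ue^{f-nK}d\xi$, and write $\Pi=\Pi_n(\cdot\mid U)$. If $\Pi(B)\ge e^{-\tau}$, then $\Pi(\cdot\mid B)$ is $\tau$-supporting at $S_n$, because

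$$\Phi(S_n+h)-\Phi(S_n)=\log\int e^h\,d\Pi\ge-\tau+\int h\,d\Pi(\cdot\mid B).$$

Put $\rho_j=2^j\rho$ and $c=\kappa/(16\kappa')$. At level $j\ge1$, call a ball of radius $c\rho_j$ centered in $U$ *heavy* if its $\Pi$-mass is at least $\exp(-2^j)$. If two heavy balls have centers at distance at least $\rho_j/4$, their conditional measures have $\varrho$-distance at least $\kappa\rho_j/8$, by Lemma A.1. By Lemma A.2, the probability that this happens at some level is at most

$$\sum_{j\ge1}\frac{C2^j}{\rho_j^2\sqrt n}\le\frac C{\rho^2\sqrt n}.$$

Suppose that it happens at no level. Let $q_j$ be the infimum of the $\Pi$-mass outside a ball of radius $\rho_j$. The part of such a ball in $U$ is covered by at most $C(d,c)$ balls of radius $c\rho_j$ centered in $U$. The heavy ones among them lie in a single ball of radius $\rho_{j-1}$. Hence

$$q_{j-1}\le q_j+C\exp(-2^j).$$

Since $q_j=0$ for large $j$, we obtain $q_j\le C\exp(-2^j)$ for all $j\ge0$. Two independent draws $\theta,\theta'$ from $\Pi$ are more than $2\rho_j$ apart with probability at most $2q_j$. Summing over $j$ bounds the $p$th moment of $\|\theta-\theta'\|$ by $C_p\rho^p$. By Jensen's inequality the same bound holds for $(\sigma^U_{n,p})^p$. Rescaling $\rho$ gives (2.4). □

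### A.2. Proof of Theorem 3.1.

LEMMA A.4. *A positive continuous probability density outside $\mathcal E_m$ has positive $L^1$ distance from $\mathcal E_m$.*

PROOF. Otherwise its logarithm is the a.e. limit of polynomials of degree at most $m$. A set of full measure contains finitely many points whose values determine such a polynomial. So the coefficients converge, and the logarithm is such a polynomial. □

Let $k(x,y)=\frac12\|x+Q(y)\|^2+k^*(y)$, where $k^*\ge0$ is $C^\infty$ and vanishes exactly for $\|y\|\le1$. Choose $\Theta$ to contain the zero set of $k$ in its interior. We use the volume preserving coordinates $(\tilde x,y)$ with $\tilde x=x+Q(y)$, and put $Z(\tilde x,y)=z^T\theta+z_0h(\theta)$. The law of $(z,z_0)$ does not depend on $n$. By Fatou's lemma it therefore suffices to study (3.2) for fixed $(z,z_0)$ in a small neighborhood of $(0,a)$.

At $(z,z_0)=(0,a)$, the restriction of $Z$ to $\Theta_G$ is $a(a^2-\|y\|^2-\|Q(y)\|^2)^{1/2}$. It has a unique maximum at $y=0$, with Hessian $-I$, and $\partial_{\tilde x}Z(0,0)=0$. For nearby $(z,z_0)$ the restriction therefore has a unique maximum at some $y_*$ near $0$. Moreover $b=\partial_{\tilde x}Z(0,y_*)$ is near $0$, and $B=-\partial_y^2Z(0,y_*)$ is near $I$.

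Put $x''=\sqrt n\,\tilde x$ and $y'=n^{1/4}(y-y_*)$. Then, pointwise in $(x'',y')$,

$$-nk+\sqrt n\,\big(Z-Z(0,y_*)\big)\to-\tfrac12\|x''\|^2+b^Tx''-\tfrac12y'^TBy'.$$

On a small fixed neighborhood of $(0,y_*)$, the left side is at most $-\frac12\|x''\|^2+C\|x''\|-c\|y'\|^2$. Outside this neighborhood it is at most $-c\sqrt n$ for large $n$, by compactness. So the posterior law of $(x'',y')$ converges in total variation to $N(b,I)\otimes N(0,B^{-1})$. This proves (i).

Now put $x'=\sqrt n\,[x+Q(y_*)+Q'(y_*)(y-y_*)]$. Then $(x',y')$ is an invertible affine function of $\theta$, and $\Psi(x',y')=(x'',y')$. This proves (ii). Lemma A.4 with $m=2$ gives (iii). □

### A.3. Proof of Theorem 4.1.

We take $U$ inside the interior of $\Theta$ and inside the neighborhoods of B5($s$). Write

$$|h|_*=\max_Uh-\min_Uh+\max_U\|\nabla h\|+\max_U\|\nabla^2h\|.$$

By (A.1), $E|S_n|_*\le C\sqrt n$, and $n^{-1/2}\nabla^2S_n$ is asymptotically equicontinuous on $U$. Since $n(K(\tilde\theta_n)-K_0)\le|S_n|_*$, we have $d_G(\tilde\theta_n)\to0$ in probability. We work on the event $d_G(\tilde\theta_n)<\varepsilon/2$, on which $\nabla L_n(\tilde\theta_n)=0$ and $J_n$ is nonnegative definite.

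Put $r=n^{-1/s}$ and $O_n=(e_1,\dots,e_d)$, and define

$$F_n(u)=L_n(\tilde\theta_n)-L_n(\tilde\theta_n+rO_nu)\ge0\qquad\text{on }U_n=\{u:\tilde\theta_n+rO_nu\in U\}.$$

Further let

$$A_n=r^2\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad D_n=(I+A_n)^{-1/2},\qquad u=D_nv.$$

Then $\|v\|^2=\|u\|^2+u^TA_nu$ and $w=A_n^{1/2}u=(I-D_n^2)^{1/2}v$. Set $\gamma=2-1/(d+1)$ if $s=4$, and $\gamma=1/2$ if $s<4$.

Apply Lemma A.2 with $\Phi(f)=\max_T(f-nK)$. A point at which $L_n$ is within $\tau$ of its maximum on $T$ is $\tau$-supporting at $S_n$. With Lemma A.1 we obtain, for compact $T\subset U$, $\tau\ge1$ and $\rho>0$,

$$P\big(\tilde\theta_n\in T,\ \exists\theta\in T:\ \|\theta-\tilde\theta_n\|\ge\rho,\ L_n(\theta)\ge L_n(\tilde\theta_n)-\tau\big)\le\frac{C\tau\operatorname{diam}T}{\rho^2\sqrt n}.\tag{A.3}$$

LEMMA A.5. *$\Gamma_n:=\max_{u\in U_n}\big(\|u\|^\gamma-F_n(u)\big)=O_P(1)$.*

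PROOF. Let $\mathcal A_j$ be the event that some $u\in U_n$ has $2^j\le\|u\|\le2^{j+1}$ and $F_n(u)\le2^{(j+1)\gamma}$. If $\Gamma_n>2^{j_0\gamma}$, then $\mathcal A_j$ occurs for some $j\ge j_0$. For $s=4$, (A.3) with $T=U$ gives $P(\mathcal A_j)\le C2^{j(\gamma-2)}$, which is summable.

For $s<4$ put $\delta_n=n^{-1/(2\beta-2)}$. Then $r^2\sqrt n=\delta_n$ and $r=\delta_n^{\beta/2}\le\delta_n$. Comparing $\tilde\theta_n$ with the nearest pseudotrue point gives

$$cn\,d_G(\tilde\theta_n)^\beta\le|S_n|_*\,d_G(\tilde\theta_n),$$

so $d_G(\tilde\theta_n)=O_P(\delta_n)$. Apply (A.3) to the intersections of $U$ with the balls of radius $(M+2^{j+1})\delta_n$ about the finitely many pseudotrue points. This gives

$$P\big(\mathcal A_j,\ d_G(\tilde\theta_n)\le M\delta_n\big)\le C_M2^{j(\gamma-1)},$$

which is again summable. □

Let $b_n(u)=\frac16nr^3\nabla^3K(\tilde\theta_n)[O_nu]^3$ if $s\ge3$, and $b_n=0$ otherwise. Define $g_n(v)=\frac12v^T(I-D_n^2)v$ for $s<4$, and for $s=4$

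$$g_n(v)=\tfrac12v^T(I-D_n^2)v+b_n(D_nv)+\tfrac1{24}\nabla^4K(\tilde\theta_n)[O_nD_nv]^4.$$

LEMMA A.6. (i) *Uniformly over $D_nv\in U_n$, we have $\|v\|^{\gamma/2}\le O_P(1)\,(1+F_n(D_nv))$.*

(ii) *The coefficients of $g_n$ are $O_P(1)$, and $F_n(D_nv)-g_n(v)\to0$ in probability, uniformly on bounded sets. For $s=4$ this convergence includes the first and second derivatives.*

PROOF. Expand $nK$ to degree $\min(\lfloor s\rfloor,3)$ and $S_n$ to degree two. For $r\|u\|\le\varepsilon/2$,

$$F_n(u)=\tfrac12u^TA_nu+b_n(u)+R_n^K(u)+R_n^S(u),\tag{A.4}$$

$$|R_n^K(u)|\le\omega(r\|u\|)\|u\|^s,\qquad |R_n^S(u)|\le M_n\|u\|^2.$$

Here $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$ if $s<4$. Since $r^2\sqrt n\le1$, we have $M_n=O_P(1)$. By equicontinuity, $R_n^S$ and its first two derivatives tend to zero in probability, uniformly on bounded sets.

Let $N\ge1$ and $Nr\|u\|\le\varepsilon/2$. Inserting $\pm Nu$ in (A.4) and using $F_n\ge0$ gives

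$$|b_n(u)|\le N^{-1}\big(\tfrac12u^TA_nu+M_n\|u\|^2\big)+N\omega(Nr\|u\|)\|u\|^s.\tag{A.5}$$

With $N=2$, (A.4) and (A.5) yield

$$u^TA_nu\le4F_n(u)+O_P(1)(1+\|u\|^4)$$

for $r\|u\|\le\varepsilon/4$. This also holds on the rest of $U_n$, where $u^TA_nu\le O_P(n)r^2\|u\|^2\le O_P(1)\|u\|^s$. As $\|u\|^\gamma\le F_n(u)+\Gamma_n$, we get $\|v\|^2\le O_P(1)(1+F_n(u))^{4/\gamma}$, which is (i).

On bounded sets of $v$, both $\|u\|$ and $u^TA_nu$ are bounded. So (A.5) with $N=1$ shows that $b_n(D_n\cdot)$ has tight coefficients. If $s<4$, letting $n\to\infty$ and then $N\to\infty$ in (A.5) shows that $b_n(D_n\cdot)\to0$, and $R_n^K\to0$ as well. If $s=4$, uniform continuity of $\nabla^4K$ shows that $R_n^K$ differs from its quartic Taylor term by $o(1)$, together with two derivatives. Since $\|D_n\|\le1$, (ii) follows. □

The variables $(\tilde\theta_n,O_n,D_n,g_n,\Gamma_n)$ are thus tight in a finite-dimensional space. Fix a subsequence along which they converge in distribution to $(\theta_\infty,O,D,g_\infty,\Gamma)$. Almost surely $\theta_\infty\in\Theta_G$ and

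$$g_\infty(v)\ge\max\{0,\ \|Dv\|^\gamma-\Gamma\}\qquad\text{for all }v.\tag{A.6}$$

The diagonal of $D$ is nondecreasing with values in $[0,1]$. Let $d_1$ be the random number of its zeros and $d_2=d-d_1$. Write $v=(x,y)$ and $D=\operatorname{diag}(0,D_+)$ accordingly.

LEMMA A.7. *Let $s=4$. Almost surely*

$$g_\infty(x,y)=\tfrac12\|x+Q(y)\|^2+\psi(y),$$

*where $Q$ is a homogeneous quadratic map and $\psi$ is a polynomial. The part of $\psi$ of degree at most two is $\frac12y^T(I-D_+^2)y$, and $\psi(y)\ge\|D_+y\|^\gamma-\Gamma$.*

PROOF. The quartic part of $g_\infty$ depends on $Dv$ only, hence on $y$ only. For fixed $y$, the function $g_\infty$ is then a nonnegative polynomial of degree at most three in $x$, so it has no terms cubic in $x$. Its part quadratic in $x$ is $\frac12\|x\|^2$ plus a term linear in $y$. This part is nonnegative for all $y$, so the latter term vanishes. The cubic part of $g_\infty$ is therefore $x^TQ(y)$ plus a function of $y$. Complete the square and apply (A.6) at $x=-Q(y)$. □

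LEMMA A.8. *In Lemma* A.7, *the polynomial $\psi$ a.s. has degree at most two.*

PROOF. *Step 1: resampling.* Fix $t\ge1$ and let $m=\lfloor t^2\sqrt n\rfloor$. Replace $X_1,\dots,X_m$ by independent copies, and mark the resulting objects by a prime. Then $J_n'$ has the law of $J_n$, and $\Delta:=L_n'-L_n=S_m'-S_m$ satisfies $|\Delta|_*=O_P(n^{1/4})$. Put

$$\zeta_n=t^{-1}r\nabla S_m'(\tilde\theta_n),\qquad\eta_n=t^{-1}r\nabla S_m(\tilde\theta_n).$$

We have $E\|\zeta_n\|+E\|\eta_n\|\le C$, with $C$ independent of $t$.

The increment $\Delta(\tilde\theta_n+rO_nu)-\Delta(\tilde\theta_n)$ is bounded by $O_P(1)\|u\|$ on $U_n$. On bounded sets it equals $t(\zeta_n-\eta_n)^TO_nu+o_P(1)$, together with two derivatives.

Write $\tilde\theta_n'=\tilde\theta_n+rO_nD_nv_n$. Since $L_n'(\tilde\theta_n')\ge L_n'(\tilde\theta_n)$,

$$\|D_nv_n\|^\gamma-\Gamma_n\le F_n(D_nv_n)\le\Delta(\tilde\theta_n')-\Delta(\tilde\theta_n)\le O_P(1)\|D_nv_n\|.$$

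As $\gamma>1$, both $D_nv_n$ and $F_n(D_nv_n)$ are tight. By Lemma A.6, $v_n$ is tight and

$$B_n:=r^2D_nO_n^TJ_n'O_nD_n=\nabla^2g_n(v_n)+o_P(1).\tag{A.7}$$

Pass to a further subsequence on which $(\eta_n,\zeta_n,v_n)$ converges in distribution, jointly with the earlier variables, to $(\eta,\zeta,v_*)$. Write $v_*=(x_*,y_*)$. The law of $(D,g_\infty,\Gamma)$ does not depend on $t$.

The central limit theorem for $m^{-1/2}\nabla S_m'(\theta)$ holds along every convergent sequence of points $\theta$, because $l'(X,\cdot)$ is continuous in $L^2$. Also $S_m'$ is independent of the original sample. Hence, given $(\theta_\infty,O,D,g_\infty,\Gamma,\eta)$, the vector $\zeta$ has law $N(0,I(\theta_\infty))$. Let $Z$ consist of the last $d_2$ coordinates of $O^T(\zeta-\eta)$. By B3 and compactness of $\Theta_G$, its conditional density is bounded by a constant.

The optimality conditions for $\tilde\theta_n'$ become, in the limit,

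$$\nabla g_\infty(v_*)=tDO^T(\zeta-\eta),\qquad g_\infty(v_*)\le t(\zeta-\eta)^TODv_*,$$

and $\nabla^2g_\infty(v_*)$ is nonnegative definite. The first block of the gradient equation reads $x_*+Q(y_*)=0$. Therefore

$$\nabla\psi(y_*)=tD_+Z,\qquad\|D_+y_*\|^\gamma-\Gamma\le t\|\zeta-\eta\|\,\|D_+y_*\|.\tag{A.8}$$

Moreover, $\nabla^2g_\infty(v_*)$ is the quadratic form

$$(x,y)\mapsto\|x+Q'(y_*)y\|^2+y^T\nabla^2\psi(y_*)y.\tag{A.9}$$

In particular $\nabla^2\psi(y_*)$ is nonnegative definite.

*Step 2: counting eigenvalues.* Fix $\Lambda>0$. By Sylvester's law of inertia, the number of eigenvalues of $r^2J_n'$ above $\Lambda$ equals the number of positive eigenvalues of $B_n-\Lambda D_n^2$. The latter is a lower semicontinuous function of the matrix. By (A.7), (A.9) and $\|D_+\|\le1$, its value at the limit is at least

$$d_1+1\{\|\nabla^2\psi(y_*)\|>\Lambda\},$$

where we use the operator norm, taken as zero if $d_2=0$.

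The number of eigenvalues of $r^2J_n$ above $\Lambda$ has the same law. It is at most $\#\{i:(D_n)_{ii}^2\le(1+\Lambda)^{-1}\}$, which is upper semicontinuous in $D_n$. Taking expectations and using the portmanteau theorem on both sides gives

$$P\big(\|\nabla^2\psi(y_*)\|>\Lambda\big)\le\pi(\Lambda):=E\,\#\{i:0<D_{ii}^2\le(1+\Lambda)^{-1}\}.\tag{A.10}$$

The bound does not depend on $t$, and $\pi(\Lambda)\to0$ as $\Lambda\to\infty$.

*Step 3: large tilts.* Fix $\rho>0$ and put

$$Y_t=\{y:\|\nabla^2\psi(y)\|\le\Lambda,\ \|D_+y\|^\gamma-\Gamma\le t\rho\|D_+y\|\}.$$

Fix a value of $(D,g_\infty,\Gamma)$ with $\deg\psi\ge3$. Some second partial derivative of $\psi$ is a nonconstant polynomial. Choose a direction in which its leading homogeneous part does not vanish. On all lines in this direction the polynomial has the same degree and leading coefficient. These lines therefore meet $\{\|\nabla^2\psi\|\le\Lambda\}$ in sets of uniformly bounded length.

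The set $Y_t$ lies in a ball of radius $O(t^{1/(\gamma-1)})=O(t^{1+1/d})$. By Fubini's theorem and the area formula,

$$\operatorname{vol}\nabla\psi(Y_t)\le\Lambda^{d_2}\operatorname{vol}Y_t=O\big(t^{(d_2-1)(1+1/d)}\big)=o(t^{d_2}),\tag{A.11}$$

since $d_2\le d$.

If $\|\nabla^2\psi(y_*)\|\le\Lambda$ and $\|\zeta-\eta\|\le\rho$, then $tD_+Z\in\nabla\psi(Y_t)$ by (A.8). The bound on the density of $Z$ and (A.10) give

$$P(\deg\psi\ge3)\le\pi(\Lambda)+\frac C\rho+E\Big[1\{\deg\psi\ge3\}\min\Big\{1,\frac{C\operatorname{vol}\nabla\psi(Y_t)}{t^{d_2}\det D_+}\Big\}\Big].$$

The expectation involves only $(D,g_\infty,\Gamma)$, so by (A.11) it tends to zero as $t\to\infty$. Now let $\rho$ and $\Lambda$ tend to infinity. □

*Completion of the proof of Theorem* 4.1. For $s=4$ we now have $\psi(y)=\frac12y^T(I-D_+^2)y$. For $s<4$ the same representation of $g_\infty$ holds with $Q=0$. In both cases (A.6) forces $D_{dd}<1$ a.s. The subsequential limit was arbitrary, so $r^2\lambda_d$ is bounded away from zero in probability. This is (i).

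In the variable $w=(I-D^2)^{1/2}v$, again written $(x,y)$, the limit polynomial is $\frac12\|x+\tilde Q(y)\|^2+\frac12\|y\|^2$ for a quadratic map $\tilde Q$. For $s=4$, the $c_{ijj'}$ are the third derivatives at zero of $g_n$ in the variable $w$. They therefore converge, jointly with $g_n$, to those of $x^T\tilde Q(y)$. The $x$-coordinates precede the $y$-coordinates, so (4.1) converges to the shear $(x+\tilde Q(y),y)$. This proves (ii). It also shows, for every $s$, that

$$F_n(A_n^{-1/2}w)-\tfrac12\|\Psi_n(w)\|^2\to0\tag{A.12}$$

in probability, uniformly on bounded sets.

On the image of $U$, the posterior density of $w$ is proportional to

$$a_n(w)=\exp\big(-F_n(A_n^{-1/2}w)\big)f(\theta)/f(\tilde\theta_n).$$

Put $a_n=0$ elsewhere. The prior ratio is bounded and tends to one on bounded sets of $w$. Since $\|w\|\le\|v\|$, Lemma A.6(i) gives $a_n(w)\le C\exp(-\|w\|^{\gamma/2}/M_n')$ with $M_n'=O_P(1)$. The inverse of $\Psi_n$ is a polynomial map of bounded degree with tight coefficients, so all moments of $\mu_n$ are tight. These two tail bounds and (A.12) give

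$$\int(1+\|w\|^p)\,\big|a_n-(2\pi)^{d/2}\varphi\circ\Psi_n\big|\,dw\to0\quad\text{in probability}.$$

Normalizing proves (4.2) for the posterior conditioned on $U$. The complement of $U$ is negligible by (2.1), because $\|w\|\le O_P(\sqrt n)(1+\|\theta\|)$. The moment bound in (iii) follows from $\|\theta-\tilde\theta_n\|\le\lambda_d^{-1/2}\|w\|$.

For (iv), note that $\Psi_n$ is the identity if $s<4$ or $d=1$. Let $s=4$ and let $\Theta_G$ have one-dimensional Hausdorff measure zero. Cover it by finitely many open balls with radii $\rho_j$ of arbitrarily small sum. With probability tending to one, $\tilde\theta_n$ lies in one of them. Let $u_0=(0,\dots,0,1)^T$ and $\delta>0$. Applying (A.3) to the doubled closed balls, intersected with $U$, gives

$$\limsup_nP\big(F_n(\delta u_0)\le1\big)\le C\delta^{-2}\sum_j\rho_j.$$

The left side is therefore zero. By (A.4) and (A.5) with $N=1$,

$$F_n(\delta u_0)\le\delta^2(r^2\lambda_d+2M_n)+C\delta^4.$$

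As $\delta$ is arbitrary, $r^2\lambda_d\to\infty$ in probability. So $d_2=0$ in every limit, and $\Psi_n$ tends to the identity. Then (A.12), and with it (4.2), holds with the identity in place of $\Psi_n$. □

### A.4. Proof of Theorem 4.2.

We take $k=k_0+k_1$ on the ball of radius $2$. The model with $k_0$ alone will satisfy the assumptions of Theorem 4.1, and $k_1\ge0$ will be a sum of small oscillations. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, supported in $(1,4)$ and equal to one on $[2,3]$.

For $s<4$ let $d=1$, $r_n=n^{-1/s}$ and $\delta_n=n^{-1/(2\beta-2)}$. Since $\beta>2$, we have $\beta>s$ and $r_n=o(\delta_n)$. Choose integers $n_j$ with $\delta_{n_{j+1}}<\delta_{n_j}/4$, and put

$$k_0=|\theta|^\beta,\qquad k_1=\sum_jn_j^{-1}\chi(\theta/\delta_{n_j})\big[1+\cos(\theta/r_{n_j})\big].$$

For $s=4$ let $d=2$, let $\vartheta$ be the polar angle of $\theta$, and put $t=\|\theta\|^2-1$, $n_j=8^{4j}$ and

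$$k_0=t^4,\qquad k_1=\sum_{j\ge1}n_j^{-1}\chi(n_j^{1/6}t)\big[1+\cos(n_j^{1/4}\vartheta)\big].$$

In both cases the terms have disjoint supports, and the derivatives of order $i$ of the $j$th term are $O(n_j^{i/s-1})$. By interpolation, the terms have uniformly bounded Hölder norms of order $s$, and their derivatives of order less than $s$ tend to zero uniformly. So $k_1$ is Hölder of order $s$, and so are $K$ and $l(x,\cdot)$. Also $k\ge k_0$, with the same zero set. Thus B1–B4 and B5($s$)(b) hold.

Define $\tilde\theta_n$, $\lambda_i$, $w$ and $\Psi_n$ in the model with $k_0$. We use the first order condition in (3.2).

For $s<4$ and $z>0$, since $h'(0)=0$, it gives $\tilde\theta_n/\delta_n=c+o_P(1)$ with $c=(z/\beta)^{1/(\beta-1)}$. Hence

$$r_n^2\lambda_1=\beta(\beta-1)c^{\beta-2}+o_P(1).$$

By Theorem 4.1, the rate $n^{-1/s}$ is attained in this model.

For $s=4$, the function $h$ depends on $t$ only, and $\tilde\theta_n$ has the direction of $z$. The first order condition gives $n^{1/6}t(\tilde\theta_n)=c+o_P(1)$, where

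$$4c^3=\tfrac12\|z\|+z_0\frac{dh}{dt}(0).$$

When $c>0$, the radial eigenvalue of $J_n$ has order $n^{2/3}$, and the tangential one is $\lambda_2=\sqrt n\|z\|/\|\tilde\theta_n\|$.

In either case, restrict $(z,z_0)$ to a compact set of positive measure on which $z\ne0$ and $c\in(2,3)$. On this event, for $n=n_j$ and uniformly on bounded sets of $w$,

$$nk_1(\theta)=1+\cos(\alpha_nw_d+\alpha_n')+o_P(1).$$

Here $\alpha_n'$ is a random phase, and $|\alpha_n|$ is bounded away from zero and infinity.

Adding $k_1$ changes $h$ by $O(k_1)$. By (3.2) it therefore changes $L_n$ by $-nk_1(1+O_P(n^{-1/2}))$, uniformly on $\Theta$. So, with probability tending to one, it multiplies the likelihood by a factor at most one. By Theorem 4.1, on our event the new posterior density of $w$ is within $L^1$ distance $o_P(1)$ of the density proportional to

$$\exp\big(-\tfrac12\|\Psi_n(w)\|^2-\cos(\alpha_nw_d+\alpha_n')\big).$$

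Outside an event of arbitrarily small probability, these densities lie in an $L^1$-compact family of positive continuous densities disjoint from $\mathcal E_4$. By Lemma A.4 this family has positive distance from $\mathcal E_4$. The affine invariance of $\mathcal E_4$ completes the proof. □
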